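# Cognitive Radio Network Duality and the Measurement Complexity of Utility Maximization

Claude

*Autonomous unpublished manuscript*

***Abstract*—How many interference measurements does it take to maximize the utility of a cognitive radio network with unknown cross-channel gains? We consider $L$ users, $K$ power budget and interference temperature constraints, and a coordinator whose computation is not counted. In each round, the coordinator probes either the primal network or its dual, in which the links are reversed, and collects one reading per user. The utility is any nondecreasing, concave and Lipschitz function of the logarithmic SINRs. It need not be smooth or separable. We prove that a randomized algorithm finds an $\epsilon$-optimal allocation in $K\cdot\mathrm{polylog}$ rounds. The polylogarithm is in $L$, $K$, $1/\epsilon$, the Lipschitz constant, the dynamic range of the data and the inverse failure probability. Two lower bounds hold already for proportional fairness. At accuracy polynomially small in $K$, and for $L\ge 2K$, every algorithm needs $\Omega(K)$ rounds. Without the dual network, every algorithm needs $\Omega(L)$ rounds, even with two constraints and constant accuracy. The main step is a comparison theorem: a constant-accuracy model of the primal and dual networks at one operating point bounds the nonlinear cost of moving to other points.**

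***Index Terms*—Network utility maximization, cognitive radio networks, network duality, nonnegative matrices, query complexity.**

## I. Introduction

Secondary users in a cognitive radio network share spectrum with primary users, whose interference must stay below prescribed temperature limits. The best assignment of signal-to-interference-plus-noise ratios (SINRs) depends on about $L^2$ cross-channel gains, which nobody knows in advance. What a user can readily observe is its total received interference. Letting users transmit one at a time reveals all the gains in $L$ rounds, but this is slow in a large network.

There are two hurdles to doing better. First, a heavily loaded network responds slowly, because a change of power propagates along long chains of interferers. Second, a general utility may be nonsmooth and may couple all the users, so it supplies no curvature that an algorithm could exploit.

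Earlier work addresses these hurdles in part. The iteration in [2] meets fixed SINR targets at a geometric rate, but the rate deteriorates near the boundary of the feasible region. The authors in [3], [4] give distributed algorithms for separable utilities under curvature conditions. Zheng and Tan [1], whose work is our starting point, treat utilities that are concave in the logarithmic SINRs. They express gradients as products of primal and dual network quantities and propose a subgradient method, without a convergence rate. Subgradient projections onto spectral radius constraints are developed further in [5].

Related problems have been studied in numerical linear algebra. Fast high-accuracy algorithms for a known matrix exist for matrix scaling and balancing [6], [7] and for Perron vectors [8]. These problems correspond to particular utilities. The authors in [9] recover a spectral approximation of a symmetric Laplacian from polylogarithmically many matrix-vector products, and those in [10] introduce the approximation of directed graphs that we use. Lower bounds for linear systems with signed entries, including a separation between algorithms with and without the transpose, appear in [11], [12]. To our knowledge, no bound better than the trivial $O(L)$ rounds was available for general concave utilities at high accuracy, even with one constraint.

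The contributions of this paper are the following.

- We prove a comparison theorem that turns a constant-accuracy linear model of the network into upper and lower bounds on the power cost of an SINR assignment. It yields geometric convergence without smoothness, separability or strong concavity.
- We show that $K\cdot\mathrm{polylog}$ primal and dual rounds maximize every nondecreasing, concave, Lipschitz utility of the logarithmic SINRs. For a fixed accuracy and Lipschitz constant, polylogarithmically many rounds suffice for any $K$.
- We show that the factor $K$ is necessary at high accuracy when $L\ge2K$, and that $\Omega(L)$ rounds are necessary without the dual network. Network duality therefore gives an exponential saving in the worst case.

Our bounds count measurement rounds on a static, reciprocal channel. The algorithm uses a coordinator, and the exponent of the logarithm is large. We make no claim about practical performance.

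Section II gives the system model and Section III the main theorem. Section IV develops the duality and the algorithms, Section V gives the lower bounds, and Section VI concludes. The proofs are in the Appendix.

Exponentials, logarithms, quotients and inequalities of vectors are entrywise, and $\circ$ is the entrywise product. We write $\rho(\cdot)$ for the spectral radius, $e_l$ for a unit coordinate vector, and $\|\cdot\|$ for the Euclidean or spectral norm. For positive definite $S$, a vector $z$ and a matrix $Z$, let $\|z\|_S=(z^\top Sz)^{1/2}$ and $\|Z\|_S=\|S^{-1/2}ZS^{-1/2}\|$.

## II. System Model

Let $F\ge0$ be the $L\times L$ matrix of cross-channel gains and $n>0$ the noise vector, both normalized by the direct gains. A power vector $p>0$ produces the interference temperatures and logarithmic SINRs

$$q=Fp+n,\qquad x(p)=\log(p/q).$$

There are $K$ constraints $c_j^\top p\le1$. For a power budget, $c_j\ge0$ is known. For a temperature constraint $q_l\le\bar q_l$, the vector $c_j=F^\top e_l/(\bar q_l-n_l)$ is unknown.

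The coordinator knows the utility, the noise, the budgets and the limits $\bar q_l$, but not $F$. In each *round* it chooses a probe $v\in[0,1]^L$, possibly using earlier readings.

- In a *primal round*, the transmitters send and the receivers report $Fv$.
- In a *dual round*, the receivers send and the transmitters report $F^\top v$.

By linearity, a product of $F$ or $F^\top$ with any real vector costs at most two rounds. One primal round gives all the numbers $c_j^\top p$. One dual round gives any combination $\sum_j\lambda_jc_j$ with $\lambda\ge0$.

## III. Utility Maximization

Write the utility of the SINR vector $e^x$ as $f(x)$. The problem is

$$\begin{array}{ll}\text{maximize}&f(x(p))\\ \text{subject to}&c_j^\top p\le1,\quad j=1,\dots,K,\\ \text{variables:}&p>0.\end{array}\tag{1}$$

Let $f^\star$ be its supremum. A vector $p$ is *$\epsilon$-optimal* if it satisfies every constraint and $f(x(p))\ge f^\star-\epsilon$.

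*Assumption 1:* The function $f:\mathbb R^L\to\mathbb R$ is concave and nondecreasing, and $|f(x)-f(x')|\le\Lambda\|x-x'\|_\infty$ for a known $\Lambda\ge1$.

Examples with $\Lambda=1$ include proportional fairness $\frac1L\sum_lx_l$, weighted max-min fairness, and the mean of the $k$ smallest $x_l$. Another is $\alpha$-fairness for every $\alpha>1$, in the equivalent form $(1-\alpha)^{-1}\log\sum_le^{(1-\alpha)x_l}$.

*Assumption 2:* A dynamic range $\kappa\ge2$ is known. All entries of $F$, $n$ and the $c_j$ are at most $\kappa$. All entries of $n$ and $\sum_jc_j$, and all margins $\bar q_l-n_l$, are at least $1/\kappa$.

For $\epsilon,\delta\in(0,1/2]$, put

$$N=LK\kappa\Lambda/(\epsilon\delta).$$

*Theorem 1:* Under Assumptions 1 and 2, a randomized algorithm returns an $\epsilon$-optimal solution of (1) with probability at least $1-\delta$, using

$$\min\{K,\ \Lambda^2/\epsilon^2\}\cdot(\log N)^{O(1)}$$

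primal and dual rounds. This remains true if every reading has an arbitrary additive error of at most $N^{-C}$, where $C$ is a sufficiently large absolute constant.

Thus $O(\log N)$ bits per reading suffice. Primal probes can also be divided by $L\kappa$, so that none violates a constraint.

*Remark 1:* The Lipschitz condition can be exchanged for a small SINR slack. Let $f$ be finite, concave and nondecreasing. Let $V(\tau)$ be the value of (1) with utility $f(x+\tau\mathbf1)$, which is concave in $\tau$. Given $\Lambda\ge1+V(0)-V(-1)$, the function $\sup_{\tau\ge0}\{f(x+\tau\mathbf1)-\Lambda\tau\}$ satisfies Assumption 1. At a feasible point, the expression in braces is at most $f^\star-\tau$. Applying Theorem 1 to this function therefore gives a feasible $p$ with $f(x(p)+\epsilon\mathbf1)\ge f^\star-\epsilon$.

We call a number *moderate* if it lies in $[N^{-C},N^C]$ for an absolute constant $C$, and a vector moderate if all its entries are. *High accuracy* and *high probability* mean error and failure probability at most $N^{-C}$, for any prescribed constant $C$.

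## IV. Network Duality and Algorithms

### A. A Variational Form of Network Duality

Fix a price vector $w>0$, which serves as the noise in the dual network. On $\mathcal D=\{x:\rho(\operatorname{diag}(e^x)F)<1\}$, the primal and dual networks both attain the SINRs $e^x$, with the respective powers

$$p(x)=(\operatorname{diag}(e^{-x})-F)^{-1}n,\qquad s(x)=(\operatorname{diag}(e^{-x})-F^\top)^{-1}w.$$

They have the same cost $J(x)=w^\top p(x)=n^\top s(x)$. Set $J=+\infty$ outside $\mathcal D$.

We combine the two networks into a matrix $A=A(x)$ indexed by $0,\dots,L$:

$$A_{lk}=s_lF_{lk}p_k,\qquad A_{l0}=s_ln_l,\qquad A_{0k}=w_kp_k,\qquad A_{00}=0,\tag{2}$$

where $l,k\ge1$. Duality says that $A$ is *balanced*: row $l$ and column $l$ have the same sum $\mu_l$. Here $\mu_0=J(x)$, and $\mu_l=p_ls_le^{-x_l}$ for $l\ge1$.

These sums form the gradient of $J$, and are the analogue of the gradient used in [1]. The full matrix describes $J$ globally. For $\theta=(\phi,\psi)\in\mathbb R^{2L}$, with $\phi_0=\psi_0=0$, define

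$$\Gamma_A(u,\theta)=\sum_{l,k=0}^LA_{lk}\big(u_lu_ke^{\psi_k-\phi_l}-u_l^2\big),\qquad \Phi_A(\theta)=\sup_{u\ge0,\ u_0=1}\Gamma_A(u,\theta).$$

For any nonnegative balanced matrix, $\Phi_A$ is convex and lower semicontinuous, and $\Phi_A(0)=0$. The next lemma is related to the variational formulas for the Perron root in [13], [14].

*Lemma 1:* Let $x\in\mathcal D$ and $A=A(x)$. For every $\theta$,

$$J(x+\psi-\phi)-J(x)\le\Phi_A(\theta).\tag{3}$$

For every $x'\in\mathcal D$, equality holds at the $\theta$ defined by

$$\psi-\phi=x'-x,\qquad \psi+\phi=\log\frac{p(x')}{p(x)}-\log\frac{s(x')}{s(x)}.\tag{4}$$

### B. Comparison with a Model Network

Let $\mathcal E_A(y,z)=\sum_{l,k=0}^LA_{lk}(y_l-z_k)^2$.

*Definition 1:* A *model* of a nonnegative balanced matrix $A$ is a matrix $\hat A\ge0$ with the same row and column sums such that

$$|y^\top(A-\hat A)z|\le\tfrac1{24}\sqrt{\mathcal E_A(y,y')\,\mathcal E_A(z',z)}\tag{5}$$

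for all $y,y',z,z'\in\mathbb R^{L+1}$ whose entry of index $0$ equals $1$.

Apart from the normalization at index $0$, this is the singular value approximation of [10]. A model need not resemble $A$ entrywise, and it can be sparse when $A$ is dense. It nevertheless controls the nonlinear function $\Phi_A$.

*Theorem 2:* If $\hat A$ is a model of $A$ and $\|\theta\|_\infty\le1$, then

$$\Phi_A(\theta/2)\le\tfrac12\Phi_{\hat A}(\theta)\qquad\text{and}\qquad\Phi_{\hat A}(\theta/2)\le\tfrac12\Phi_A(\theta).$$

These inequalities have no additive error and do not depend on the size or load of the network. Halving the step absorbs the entire modeling error.

### C. Utility Maximization with Priced Power

Let $\mathcal X=[-R,R]^L$, where $R$ is a sufficiently large constant multiple of $\log N$. In particular, $e^{-R}L\kappa\le1/2$. We first maximize $\Psi=f-J$ over $\mathcal X$. Denote the maximum by $\Psi^\star$.

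**Algorithm 1 (Priced Utility Maximization):**

Initialize $x^0=-R\mathbf1$, and repeat for $t=0,1,\dots$

1. Compute the primal and dual powers $p(x^t)$ and $s(x^t)$.
2. Obtain a model $\hat A$ of $A(x^t)$.
3. Let $\hat\theta=(\hat\phi,\hat\psi)$ maximize the concave function $f(x^t+\psi-\phi)-\Phi_{\hat A}(\theta)$, subject to $\|\theta\|_\infty\le1$ and $x^t+\psi-\phi\in\mathcal X$.
4. Set $x^{t+1}=x^t+(\hat\psi-\hat\phi)/2$.

The use of a unit box in logarithmic variables comes from the matrix scaling methods of [6], [7].

*Theorem 3:* Let Assumptions 1 and 2 hold, and let $w$ be moderate. There is $\beta=O(\log N)$ such that, for any choice of models,

$$\Psi^\star-\Psi(x^{t+1})\le\Big(1-\frac1{4\beta}\Big)\big(\Psi^\star-\Psi(x^t)\big).$$

### D. Measurement Subroutines

Only Steps 1 and 2 require measurements. The following two tools implement them. They build on the techniques of [8], [9], [15], and we prove them to keep the paper self-contained. For an $L\times L$ matrix $E$, write $[E]=\begin{pmatrix}0&E\\0&0\end{pmatrix}$.

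*Lemma 2:* Let $B\ge0$ be an unknown $L\times L$ matrix and $\mu$ a known vector. Suppose that $\mu$, $\mu-B\mathbf1$ and $\mu-B^\top\mathbf1$ are moderate. Put $M=\operatorname{diag}(\mu)$ and $S=\begin{pmatrix}M&-B\\-B^\top&M\end{pmatrix}$. With high probability, $(\log N)^{O(1)}$ products with $B$ and $B^\top$ yield a matrix $\hat B\ge0$ with the same row and column sums as $B$, such that $\|[B-\hat B]\|_S\le1/24$.

To obtain a model, take $B=\operatorname{diag}(s)F\operatorname{diag}(p)$, and let $\hat A$ be $A$ with this block replaced by $\hat B$. Subtracting $\mathbf1$ from all four vectors in (5) changes neither side. After this subtraction, $\mathcal E_A$ is the quadratic form of $S$, so (5) follows.

*Lemma 3:* Under Assumption 2, let $w$ be moderate, $x\in\mathcal X$ and $J(x)\le N^{O(1)}$. With high probability, $(\log N)^{O(1)}$ rounds yield $p(x)$ and $s(x)$ to high accuracy.

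### E. Power Budget and Interference Temperature Constraints

The constraints enter only through the dual noise $w$, which we adjust by a cutting-plane method.

**Algorithm 2 (Utility Maximization):**

Initialize $\Omega_0=[\epsilon/K,\Lambda]^K$. Perform Steps 1–3 for $i=1,\dots,T$, where $T=O(K\log N)$.

1. Let $\lambda^i$ be the centroid of $\Omega_{i-1}$. Obtain $w=\sum_j\lambda^i_jc_j$ from a dual round.
2. Run Algorithm 1 for $O(\log^2N)$ iterations. Let $p^i$ be the resulting power vector.
3. Use a primal round to form $h_i(\lambda)=f(x(p^i))+\sum_j\lambda_j(1-c_j^\top p^i)$. If $h_i$ is constant, go to Step 4. Otherwise set $\Omega_i=\{\lambda\in\Omega_{i-1}:h_i(\lambda)\le h_i(\lambda^i)\}$.
4. Choose a probability vector $\pi$ maximizing $\min_{\lambda\in\Omega_0}\sum_i\pi_ih_i(\lambda)$. Put $\hat p=\exp(\sum_i\pi_i\log p^i)$, and output $\hat p/\max\{1,\max_jc_j^\top\hat p\}$.

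This gives the factor $K$ in Theorem 1. A multiplicative update of the constraint weights gives the factor $\Lambda^2/\epsilon^2$.

## V. Lower Bounds

In both results below, the utility is proportional fairness among the secondary users. Algorithms may be adaptive and randomized, may use unlimited computation, and receive exact readings. They must return an $\epsilon$-optimal vector with probability at least $1/2$ on every instance.

*Theorem 4:* For large $L$, an algorithm that uses only primal rounds needs more than $(L-1)/2$ rounds. This holds for one power budget, one temperature constraint, $\kappa=L$, $\Lambda=1$ and $\epsilon=10^{-4}$.

With dual rounds, Theorem 1 solves these same instances in $(\log L)^{O(1)}$ rounds.

*Theorem 5:* For large $K$ and any $L\ge2K$, an algorithm that uses primal and dual rounds needs more than $K/5$ rounds. This holds for $K$ constraints, $\kappa=L$, $\Lambda=K$ and $\epsilon=K^{-24}$.

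## VI. Conclusion

Consider nondecreasing utilities that are concave in the logarithmic SINRs, with Lipschitz constant and dynamic range polynomial in $L$. For $K\le L/2$ and sufficiently small inverse-polynomial accuracy, the worst-case number of measurement rounds equals the number of constraints, up to factors polylogarithmic in $L$. Without the dual network it is linear in the number of users, already for two constraints. It remains open how small the exponent of the logarithm can be made, and for which utilities the same guarantee can be achieved without a coordinator.

## Appendix

### A. Proof of Lemma 1

First suppose that $x'=x+\psi-\phi\in\mathcal D$, and mark quantities at $x'$ with primes. Put $a=e^{-\psi}\circ p'/p$ and $b=e^{\phi}\circ s'/s$, with $a_0=b_0=1$. By (2),

$$A'_{lk}=A_{lk}e^{\psi_k-\phi_l}b_la_k\quad(l,k\ge0),\qquad \mu'_l=\mu_la_lb_l\quad(l\ge1).$$

Substitute $u_l=v_l\sqrt{a_lb_l}$ and $\sigma=\frac12\log(a/b)$. Since $v_0=1$, $\mu_0=J(x)$ and $\mu_0'=J(x')$, we obtain

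$$\Gamma_A(u,\theta)=J(x')-J(x)+\sum_{l,k}A'_{lk}\big(v_lv_ke^{\sigma_l-\sigma_k}-v_l^2\big).$$

At $v=\mathbf1$ the sum is at least $\sum A'_{lk}(\sigma_l-\sigma_k)$, which is zero because $A'$ is balanced. This proves (3). Under (4) we have $\sigma=0$, so the sum equals $-\frac12\mathcal E_{A'}(v,v)\le0$ for every $v$. This proves equality.

If $x'\notin\mathcal D$, let $\tau_0=\log\rho(\operatorname{diag}(e^{x'})F)\ge0$. Since $w,n>0$, the Neumann series shows that $J(x'-\tau\mathbf1)\to\infty$ as $\tau\downarrow\tau_0$. Lowering $\psi_1,\dots,\psi_L$ by $\tau$ cannot increase $\Phi_A$. Hence $\Phi_A(\theta)=\infty$. ∎

### B. Proof of Theorem 2

Fix $u\ge0$ with $u_0=1$. Put $r_{lk}=e^{(\psi_k-\phi_l)/2}$ and

$$\Theta=\sum_{l,k}A_{lk}\big[(u_l-u_k)^2+u_lu_k(r_{lk}-1)^2\big].$$

Because $A$ is balanced,

$$\tfrac12\Gamma_A(u,\theta)-\Gamma_A(u,\theta/2)=\tfrac12\sum A_{lk}u_lu_k(r_{lk}-1)^2+\tfrac14\sum A_{lk}(u_l-u_k)^2\ge\Theta/4.\tag{6}$$

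Set

$$y=u\circ e^{-\phi/2},\quad y'=u\circ e^{-\psi/2},\quad z'=u\circ e^{\phi/2},\quad z=u\circ e^{\psi/2}.$$

The row sums of $A$ and $\hat A$ agree, so

$$\Gamma_{\hat A}(u,\theta/2)-\Gamma_A(u,\theta/2)=y^\top(\hat A-A)z.\tag{7}$$

For either choice of sign, $\|\theta\|_\infty\le1$ gives

$$|u_le^{\pm\phi_l/2}-u_ke^{\pm\psi_k/2}|\le\sqrt e\,\big(|u_l-u_k|+\min\{u_l,u_k\}\,|r_{lk}-1|\big).$$

Squaring and summing shows that $\mathcal E_A(y,y')$ and $\mathcal E_A(z',z)$ are at most $2e\Theta$. Thus (7) is at most $\Theta/4$ whenever the constant in (5) is at most $1/(8e)$. Together with (6), this gives $\Gamma_{\hat A}(u,\theta/2)\le\frac12\Gamma_A(u,\theta)$. Taking suprema proves the second inequality of the theorem.

For any $y,z$ with $y_0=z_0=1$, we have $\mathcal E_{\hat A}(y,z)-\mathcal E_A(y,z)=2y^\top(A-\hat A)z$. Applying (5) with $y'=z$ and $z'=y$ yields $\mathcal E_{\hat A}\ge\frac{11}{12}\mathcal E_A$ on such pairs. So (5) holds with $A$ and $\hat A$ exchanged and with constant $1/22<1/(8e)$. The same argument then proves the first inequality. ∎

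### C. Proof of Theorem 3

The choice of $R$ gives $x^0\in\mathcal D$ and $J(x^0)\le N^{O(1)}$. If $x\in\mathcal X$ and $\Psi(x)\ge\Psi(x^0)-2$, then

$$J(x)\le J(x^0)+2R\Lambda+2\le N^{O(1)}.\tag{8}$$

At such a point both power vectors are moderate, since

$$e^{-R}n_l\le p_l\le J/w_l,\qquad e^{-R}w_l\le s_l\le J/n_l.$$

Assume inductively that $x=x^t$ satisfies $\Psi(x)\ge\Psi(x^0)$. Let $x^\star$ maximize $\Psi$ on $\mathcal X$, and define $\theta^\star$ by (4) with $x'=x^\star$. The bounds above give $\|\theta^\star\|_\infty\le\beta$, where $1\le\beta=O(\log N)$ is independent of $t$.

Let $m(\theta)=f(x+\psi-\phi)-f(x)-\Phi_{\hat A}(\theta)$. Theorem 2, the convexity of $\Phi_A$ and Lemma 1 give

$$\Phi_{\hat A}\Big(\frac{\theta^\star}{2\beta}\Big)\le\frac12\Phi_A\Big(\frac{\theta^\star}{\beta}\Big)\le\frac{J(x^\star)-J(x)}{2\beta}.$$

The point $\theta^\star/(2\beta)$ is admissible in Step 3. By concavity of $f$, it follows that

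$$m(\hat\theta)\ge\frac{\Psi(x^\star)-\Psi(x)}{2\beta}.$$

In the other direction, (3) and Theorem 2 give $J(x^{t+1})-J(x)\le\Phi_A(\hat\theta/2)\le\frac12\Phi_{\hat A}(\hat\theta)$. Using concavity again,

$$\Psi(x^{t+1})-\Psi(x)\ge\frac{m(\hat\theta)}2\ge\frac{\Psi(x^\star)-\Psi(x)}{4\beta}.\tag{9}$$

This proves the claim and continues the induction. For later use, note that $m(\hat\theta)\ge m(0)=0$, and that (9) holds for any comparison point in $\mathcal X$ with moderate powers. ∎

### D. Proof of Lemma 2

Let $\mathcal S$ be the cone generated by the matrices $e_ie_i^\top$ and $(e_i-e_j)(e_i-e_j)^\top$. It consists of the symmetric diagonally dominant matrices with nonnegative diagonal and nonpositive off-diagonal entries. We need a version of the recovery theorem of [9] that tolerates approximate products.

*Lemma 4 (cf. [9]):* Let $X\in\mathcal S$ have order $m\le4L$ and moderate eigenvalues, and let $0<\zeta\le1/3$. Suppose that products are available with a fixed symmetric $X'$ satisfying $\|X'-X\|_X\le\zeta/100$. With high probability, $(\zeta^{-1}\log N)^{O(1)}$ products yield a symmetric $\hat X$ with $\|\hat X-X\|_X\le\zeta$.

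*Proof:* First suppose that $X_0$ is known with $X\preceq X_0\preceq4X$. Apply the congruence by $X_0^{-1/2}$ to all matrices and to $\mathcal S$. Then $X$ belongs to the known compact set $\mathcal K=\{Z\in\mathcal S:Z\preceq I\}$.

We use matrix multiplicative weights [16] with $a=\zeta/52$ and $T=\lceil a^{-2}\log(2m)\rceil$ steps. At step $t$, put

$$Y_\pm=\exp\Big(\pm a\sum_{i<t}(Z_i-X')\Big),\qquad \Theta_t=\operatorname{tr}Y_++\operatorname{tr}Y_-.$$

The exponents have norm at most $2aT$. Hence Taylor polynomials $Q_\pm$ for $Y_\pm^{1/2}$, of degree $O(aT)$, satisfy $(1-a)Y_\pm\preceq Q_\pm^2\preceq(1+a)Y_\pm$.

Draw a fresh matrix $G$ with $k=O(a^{-2}\log N)$ columns and independent $\mathcal N(0,1/k)$ entries. Compute $Q_\pm G$, and form $\tilde Y_\pm=Q_\pm GG^\top Q_\pm$. Chi-square concentration, applied to the at most $m^2$ generators of $\mathcal S$, shows that with high probability

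$$|\langle\tilde Y_\pm-Y_\pm,Z\rangle|\le3a\langle Y_\pm,Z\rangle\le3a\operatorname{tr}Y_\pm\qquad(Z\in\mathcal K).$$

Let $Z_t$ minimize $\langle\tilde Y_+-\tilde Y_-,Z\rangle$ on $\mathcal K$. Comparison with $X$ gives $\langle Y_+-Y_-,Z_t-X'\rangle\le7a\Theta_t$. The Golden–Thompson inequality, with $e^U\preceq I+U+U^2$ for $\|U\|\le1$, now gives $\Theta_{t+1}\le(1+11a^2)\Theta_t$. Therefore the average $\hat X$ of the $Z_t$ satisfies

$$aT\|\hat X-X'\|\le\log(2m)+11a^2T.$$

Thus $\|\hat X-X\|\le13a$, and $\|\hat X-X\|_X\le\zeta$.

To remove the assumption on $X_0$, apply this procedure to $X+\tau I$. Start with a moderate $\tau\ge\|X\|$ and $X_0=2\tau I$. Halve $\tau$ until it is below the known lower bound on the eigenvalues of $X$, and then set it to zero. At each of these $O(\log N)$ stages, $3/2$ times the preceding estimate is a valid $X_0$. ∎

We now prove Lemma 2 in four steps.

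*Step 1: Reduction to a refinement.* Two products give the row and column sums of $B$. Let $\mathcal P$ be the set of nonnegative matrices with these sums. Choose a moderate $\nu<1$ such that the sums are at most $(1-\nu)\mu$. By the Schur test, $\|M^{-1/2}B'M^{-1/2}\|\le1-\nu$ for all $B'\in\mathcal P$.

Put $S_\tau=S+\tau\operatorname{diag}(M,M)$, and call $\|[B-\hat B]\|_{S_\tau}$ the error of $\hat B\in\mathcal P$. At $\tau=100$, every $\hat B$ has error at most $1/48$. Halving $\tau$ at most doubles the error, as does replacing $\tau\le\nu$ by zero. It therefore suffices to reduce an error of at most $1/10$ to $1/48$ at a fixed $\tau$, and to repeat this $O(\log N)$ times.

Write $S$ for $S_\tau$ from now on, and let $\Delta=[B-\hat B]$. The matrix $\hat S=S+\Delta+\Delta^\top$ is known, and $0.8S\preceq\hat S\preceq1.2S$. Join the true network to the reversed model by setting

$$H=\begin{pmatrix}(1+\tau)M&-B\\-\hat B^\top&(1+\tau)M\end{pmatrix}=S+\Delta^\top=\hat S-\Delta.$$

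Suppose we find $\hat H$ with $\|\hat H-H\|_S\le1/120$. Choose $B'\in\mathcal P$ to minimize $\|\hat S-[B'-\hat B]-\hat H\|_{\hat S}$. Since $B$ is a candidate,

$$\|[B-B']\|_S\le\frac{1+1.2/0.8}{120}=\frac1{48}.$$

It remains to find $\hat H$.

*Step 2: Decomposition into scales.* Apply the congruence by $D^{-1/2}$, where $D=(1+\tau)\operatorname{diag}(M,M)$, and put $d=D^{1/2}\mathbf1$. Now $S\succeq\nu I$ and $H=I-V$, where $V\ge0$, $Vd\le d$, $V^\top d\le d$ and $\|V\|\le1-\nu$.

For $0<t\le1$, define $V_t=t(H+tI)^{-1}$ and $H_t=I-V_t=H(H+tI)^{-1}$. Then $V_t\ge0$, $V_td\le d$, $V_t^\top d\le d$ and $\|V_t\|\le1-\nu/2$.

The identities $H=HH_1+H_1$ and $2tH_{2t}=tH_{2t}H_t+tH_t$ give a resolvent analogue of the repeated squaring in [15]:

$$H=HH_1+\sum_{t=2^{-1},\dots,2^{-r}}tH_{2t}H_t+2^{-r}H_{2^{-r}}.\tag{10}$$

Take $r=O(\log N)$ so that the last term has $S$-norm at most $1/240$.

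For $Z=H$ or $Z=H_t$, put $|z|_Z=(2z^\top Zz)^{1/2}$. We claim that

$$|z|_H^2\le4\|z\|_S^2,\qquad t\,|z|_{H_t}^2\le4\|z\|_S^2.\tag{11}$$

The first bound follows from $\|H-S\|_S\le0.1$. For the second, let $u=V_tz$, so that $z=u+Hu/t$ and $tH_tz=Hu$. Then

$$0.9\|u\|_S^2\le u^\top Hu\le z^\top Hu\le1.1\|z\|_S\|u\|_S.$$

Hence $tz^\top H_tz=z^\top Hu\le(1.21/0.9)\|z\|_S^2$, which proves (11).

*Step 3: Estimating the factors.* For each factor $Z=I-W$ in (10), consider

$$X=\begin{pmatrix}I&-W\\-W^\top&I\end{pmatrix}.$$

After the known congruence by $\operatorname{diag}(d,d)$, it belongs to $\mathcal S$ and has moderate eigenvalues.

Products with $V$ and $V^\top$ are directly available. For $V_t$, use

$$(H+tI)^{-1}=\sum_{i\ge0}\big((\hat S+tI)^{-1}\Delta\big)^i(\hat S+tI)^{-1}.$$

Since $\|\Delta\|_{\hat S+tI}\le1/8$, the first $O(\log N)$ terms give a fixed high-accuracy approximation. It and its transpose can be applied with $O(\log N)$ products. Lemma 4 therefore supplies $\hat X$ with $\|\hat X-X\|_X\le\zeta$.

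*Step 4: Assembling the estimate.* Let $P_1=\binom I0$, $P_2=\binom0I$ and $P=P_1+P_2$. Then

$$Z=P_1^\top XP=P^\top XP_2,\qquad \|P_iz\|_X=\|z\|,\qquad \|Pz\|_X=|z|_Z.$$

By Cauchy–Schwarz, $\|Zz\|$ and $\|Z^\top z\|$ are at most $|z|_Z$. The known matrices $Z'=P_1^\top\hat XP$ and $Z''=P^\top\hat XP_2$ likewise satisfy

$$\|(Z'-Z)z\|\le\zeta|z|_Z,\qquad \|(Z''-Z)^\top z\|\le\zeta|z|_Z.$$

For two factors $Z_1,Z_2$, it follows that

$$|y^\top(Z_1''Z_2'-Z_1Z_2)z|\le3\zeta\,|y|_{Z_1}|z|_{Z_2}.$$

Define $\hat H$ by replacing each product $Z_1Z_2$ in (10) with $Z_1''Z_2'$ and dropping the last term. By (11), $\|\hat H-H\|_S\le12\zeta(r+1)+1/240$. The choice $\zeta=1/(2880(r+1))$ completes the proof. ∎

### E. Proof of Lemma 3

We follow the shift-halving scheme of [8]. Let $T_\tau=(1+\tau)I-\operatorname{diag}(e^x)F$. The bound on $J(x)$ bounds every entry of $T_0^{-1}\ge0$ by $N^{O(1)}$. Hence $z^\circ=T_0^{-1}\mathbf1$ and $T_0^{-\top}\mathbf1$ are moderate.

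Suppose that $0\le\tau\le N^{O(1)}$, and that we know $y,z$ with $T_\tau z$ and $T_\tau^\top y$ in $[\frac12,\frac32]^L$. Then $y$ and $z$ are moderate. Lemma 2 applies to

$$\mu=(1+\tau)\,y\circ z,\qquad B=\operatorname{diag}(y\circ e^x)F\operatorname{diag}(z),$$

for which $M-B=\operatorname{diag}(y)T_\tau\operatorname{diag}(z)$.

Let $U$ be the symmetric part of $M-B$, and let $E=B-\hat B$. Testing the conclusion of Lemma 2 on vectors $(v,v)$ gives $\|E\|_U\le1/12$. Therefore $v^\top(M-\hat B)v\ge\frac{11}{12}\|v\|_U^2$, and

$$\|(M-\hat B)^{-1}Ev\|_U\le\tfrac1{11}\|v\|_U.$$

The same holds for the transposes. The iteration preconditioned by $M-\hat B$ thus solves systems in $T_\tau$ and $T_\tau^\top$ to high accuracy in $O(\log N)$ rounds.

Next take $\tau'=\tau/2$, or take $\tau'=0$ once $\tau$ is small enough to guarantee $\tau z^\circ\le\mathbf1$. In both cases,

$$T_\tau z^\circ=\mathbf1+\tau z^\circ\ge2(\tau-\tau')z^\circ.$$

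So $(\tau-\tau')T_\tau^{-1}$ has norm at most $1/2$ in the maximum norm weighted by $z^\circ$. The series

$$T_{\tau'}^{-1}=\sum_{i\ge0}(\tau-\tau')^iT_\tau^{-i-1}$$

then solves systems in $T_{\tau'}$ to high accuracy with $O(\log N)$ solves in $T_\tau$. The transposed argument is identical. This provides $y,z$ for the next stage.

Start with $\tau=4L\kappa e^R$ and $y=z=\mathbf1/(1+\tau)$. After $O(\log N)$ stages we can compute $p(x)=T_0^{-1}(e^x\circ n)$ and $s(x)=e^x\circ T_0^{-\top}w$. ∎

### F. Proof of Theorem 1

We obtain accuracy $O(\epsilon)$ and failure probability $O(\delta)$, which suffices after rescaling. There are $N^{O(1)}$ subroutine calls, so a union bound covers their failures. We use two elementary facts. The function $f(x(p))$ is concave in $\log p$. Dividing $p$ by $t\ge1$ reduces it by at most $\Lambda\log t$.

*The box $\mathcal X$.* Every feasible $p$ satisfies $p\le K\kappa\mathbf1$. For $\xi>0$, the vector $(p+\xi\mathbf1)/(1+\xi L\kappa)$ is also feasible, and its utility is smaller by at most $2\Lambda\xi L\kappa^2$. A moderate $\xi$ therefore gives a moderate $\epsilon$-optimal vector $p^\circ$. Choose $R=O(\log N)$ so that $x(p^\circ)\in\mathcal X$.

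*Inexact powers.* In Algorithm 1, Lemma 3 supplies only approximations $\tilde p,\tilde s$. Measure

$$\tilde n=e^{-x}\circ\tilde p-F\tilde p,\qquad \tilde w=e^{-x}\circ\tilde s-F^\top\tilde s.$$

These approximate $n,w$ to high relative accuracy, and $\tilde p,\tilde s$ are the exact powers for the noises $\tilde n,\tilde w$. Carry out Steps 2–4 for this perturbed network, using Lemma 2.

Its cost $\tilde J$ approximates $J$ to high relative accuracy throughout $\mathcal D$, because $(\operatorname{diag}(e^{-x})-F)^{-1}\ge0$. The step does not decrease $f-\tilde J$. By induction and the bound (8), the two costs therefore differ by at most $N^{-C}$ at $x^t$, $x^{t+1}$ and $x^\star$. Thus (9) holds up to an additive $O(N^{-C})$.

The initial gap is at most $N^{O(1)}$. Hence $O(\log^2N)$ iterations and a last application of Lemma 3 give a moderate $p$ with $f(x(p))-w^\top p\ge\Psi^\star-2\epsilon$. This takes $(\log N)^{O(1)}$ rounds.

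*The factor $K$.* Every price vector $w$ in Algorithm 2 is moderate by Assumption 2. Comparison with $p^\circ$ gives $h_i(\lambda^i)\ge f^\star-3\epsilon$. We claim that

$$\max_ih_i(\lambda)\ge f^\star-4\epsilon\qquad(\lambda\in\Omega_0).\tag{12}$$

This is clear if some $h_i$ is constant. Otherwise, suppose that it fails at $\bar\lambda$. Each $h_i$ varies by at most $N^{O(1)}$ on $\Omega_0$. So for a moderate $t<1$, every $h_i$ is below $f^\star-3\epsilon$ on $(1-t)\bar\lambda+t\Omega_0$, and this set is never cut. A cut through the centroid retains at most a fraction $1-1/e$ of the volume [17]. Thus $t^K\le(1-1/e)^T$, which is false for a suitable $T=O(K\log N)$.

By (12) and the minimax theorem, $\sum_i\pi_ih_i\ge f^\star-4\epsilon$ on $\Omega_0$. Concavity and $\hat p\le\sum_i\pi_ip^i$ imply

$$f(x(\hat p))+\sum_j\lambda_j(1-c_j^\top\hat p)\ge f^\star-4\epsilon\qquad(\lambda\in\Omega_0).$$

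Let $v=\max\{0,\max_jc_j^\top\hat p-1\}$. Put $\lambda_j=\Lambda$ at a most violated constraint, if there is one, and $\lambda_j=\epsilon/K$ elsewhere. This gives $f(x(\hat p))-\Lambda v\ge f^\star-5\epsilon$. The output $\hat p/(1+v)$ is therefore $5\epsilon$-optimal.

*The factor $\Lambda^2/\epsilon^2$.* Let $a=\epsilon/\Lambda$. Given a probability vector $\pi^i$ on the constraints, replace them by the single constraint

$$\sum_j\big((1-a)\pi^i_j+a/K\big)\,c_j^\top p\le1.$$

This relaxes (1) and has moderate coefficients. The case $K=1$ gives a vector $p^i$ that satisfies it and has utility at least $f^\star-\epsilon$.

The numbers $g^i_j=\log(a+c_j^\top p^i)$ have magnitude $O(\log N)$, and Jensen's inequality gives $\sum_j\pi^i_jg^i_j\le3a$. Update $\pi^i$ by exponential weights with these gains. For gains bounded by $b$, the average regret over $T$ steps is $O(b\sqrt{(\log K)/T})$ [16]. After $T=O(a^{-2}\log^3N)$ steps, we therefore have $\frac1T\sum_ig^i_j\le4a$ for every $j$.

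Since $\log(a+c_j^\top p)$ is convex in $\log p$, the geometric mean of the $p^i$ becomes feasible after multiplication by $e^{-4a}$. It is then $5\epsilon$-optimal.

*Reading errors.* Let the errors be at most $\xi$. We simulate exact rounds on

$$F'=F+\sigma(G+N\mathbf1\mathbf1^\top),$$

where $G$ has independent standard Gaussian entries and $\sigma$ is small and moderate. Except with probability $\delta$, all entries of $F'-F$ lie in $[0,2\sigma N]$. In that case, $F'$ satisfies Assumption 2 with $2\kappa$, and its optimal value is at least $f^\star-\sigma N^{O(1)}$. Moreover, a vector feasible for $F'$ is feasible for $F$, with no smaller utility. None of our proofs requires a zero diagonal, so it suffices to solve (1) for $F'$.

By linearity, we may assume that each new primal probe $v$ is a unit vector orthogonal to the earlier primal probes. The component of $F'v$ in the span of the earlier dual probes is determined by past answers. Conditionally on those answers, the remaining component is distributed as the projection of

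$$Fv+\sigma N\mathbf1\mathbf1^\top v+\sigma g,$$

with $g$ a fresh standard Gaussian vector. The coordinator uses this expression, with the measured value in place of $Fv$. Dual probes are treated in the same way.

Each such Gaussian has its mean shifted by at most $2\xi\sqrt L$. Over $T\le N^{O(1)}$ probes, the simulated and exact transcripts therefore differ in total variation by at most $T\xi\sqrt L/\sigma$. This is at most $\delta$ for $\xi=N^{-C}$ with $C$ large. ∎

### G. Proof of Theorem 4

Take unit noise and $m=L-1$ secondary users that receive no interference. User $L$ is primary, with $F_{Lk}=g_k/m$ for $k\le m$, where $g$ is uniform on $[1,3]^m$. Impose $q_L\le2$ and $\mathbf1^\top p\le L$, and let $f=\frac1m\sum_{k\le m}x_k$. The allocation $p_k=1/g_k$, $p_L=1$ is feasible.

For an $\epsilon$-optimal $p$, put $r_k=g_kp_k$. Feasibility gives $\sum_kr_k\le m$, so

$$\sum_k(r_k-1-\log r_k)\le-\sum_k\log r_k\le\epsilon m.$$

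Let $\hat g_k$ be the point of $[1,3]$ nearest to $1/p_k$. Then $g_k/\hat g_k$ lies between $1$ and $r_k$. The inequality $r-1-\log r\ge(r-1)^2/(2\max\{1,r\}^2)$ now gives

$$\|g-\hat g\|^2\le18\epsilon m\le m/400.\tag{13}$$

Fix the random choices of an algorithm with at most $m/2$ primal rounds. Each round reveals one linear functional of $g$. Extend the resulting estimator $\hat g$ to all $g\in\mathbb R^m$, and temporarily let $g$ have the distribution $\mathcal N(2\cdot\mathbf1,I)$. Given the readings, the centered component of $g$ orthogonal to the probes is standard Gaussian in some dimension $d\ge m/2$. Multiplying its maximal density by the volume of a ball bounds the probability of (13) by

$$\Big(\frac{em}{400d}\Big)^{d/2}\le(e/200)^{m/4}.$$

The uniform density on $[1,3]^m$ is at most $(\pi e/2)^{m/2}$ times this Gaussian density. The average success probability is therefore at most $(\pi e/2)^{m/2}(e/200)^{m/4}<(3/4)^m$. ∎

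### H. Proof of Theorem 5

We use the Wishart ensemble, as in [11]. Let $d=\lfloor(K-1)/2\rfloor$ and $W=GG^\top$, where $G$ is a $d\times d$ standard Gaussian matrix. The event

$$\mathcal G=\{d^{-2}I\preceq W\preceq d^2I\}$$

has probability $1-o(1)$, by the standard extreme singular value estimates [18].

*The network.* Put $W'=W/d^2$ and $\sigma=d^{-12}$. Take unit noise and $2d$ secondary users that receive no interference, with powers $p^+,p^-\in\mathbb R^d$. For each $i\le d$ and each sign, a primary receiver has the gain row

$$(\mathbf1^\top\pm e_i^\top W',\ \ \mathbf1^\top\mp e_i^\top W')$$

and the margin $2d\pm\sigma(e_1)_i$. On $\mathcal G$ these gains lie in $[0,2]$. Add isolated users to reach $L$ users. Add the budget $\mathbf1^\top p\le L$ once or twice to reach $K$ constraints.

With $z=p^+-p^-$, the temperature constraints say that

$$\mathbf1^\top(p^++p^-)+\|W'z-\sigma e_1\|_\infty\le2d.$$

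Let $f$ be the sum of the secondary users' logarithmic SINRs. Since $\log t\le t-1$, every feasible point has $f\le-\|W'z-\sigma e_1\|_\infty$. On $\mathcal G$, the point $p^\pm=\mathbf1\pm\sigma W'^{-1}e_1/2$, with unit power for the other users, is feasible and has $f\ge-\sigma^2d^8$. As $\epsilon\le\sigma^2$, any $\epsilon$-optimal point gives a vector $\hat z=z/(\sigma d^2)$ with

$$\|W\hat z-e_1\|\le2\sigma d^{8.5}\le d^{-3}.\tag{14}$$

*The residual stays large.* Each round can be simulated by one product with $W$. Fix the random choices of an algorithm with at most $K/5$ rounds, and extend it to inputs outside $\mathcal G$. Append $\hat z$ as a query, orthonormalize, and pad to $T=\lfloor d/2\rfloor$ queries. Let $V_t=(v_1,\dots,v_t)$ hold the first $t$ queries, and define

$$W_t=W-WV_t(V_t^\top WV_t)^{-1}V_t^\top W,\qquad r_t=e_1-WV_t(V_t^\top WV_t)^{-1}V_t^\top e_1.$$

The residual $r_T$ minimizes $\|e_1-Wy\|_{W^{-1}}$ over the span of the queries. On $\mathcal G$, (14) therefore implies $\|r_T\|\le1/d$.

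Rotational invariance and the Bartlett decomposition show, by induction, that given the first $t$ answers, $W_t$ is Wishart with $d-t$ degrees of freedom on the orthogonal complement of $V_t$. With $k=d-t$, they also give $W_{t-1}v_t=\chi^2v_t+\chi g$. Here $\chi^2$ is chi-square with $k+1$ degrees of freedom and $g$ is standard Gaussian on that $k$-dimensional complement, independently given the past. Consequently,

$$r_t=r^\perp-(v_t^\top r_{t-1})\,g/\chi,$$

where $r^\perp$ is the part of $r_{t-1}$ orthogonal to $v_t$.

For $k>4$ and fixed $a\in\mathbb R^k$, we have

$$h:=\mathbb E\|a+g\|^{-2}\le(\|a\|^2+k-4)^{-1}.\tag{15}$$

Indeed, $h=\mathbb E(k-2+2\Pi)^{-1}$, where $\Pi$ is Poisson with mean $\|a\|^2/2$. Hence $\|a\|^2h=\mathbb E[2\Pi/(k-4+2\Pi)]\le1-(k-4)h$.

Apply (15) conditionally on $\chi$, and then use the convexity of $1/u$ and $\mathbb E\chi^2=k+1$. This gives

$$\mathbb E\big[\|r_t\|^{-2}\mid\text{past}\big]\le\frac{k+1}{k-4}\,\|r_{t-1}\|^{-2}.$$

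Since $k\ge d/2$ throughout, $\mathbb E\|r_T\|^{-2}=O(1)$. By Markov's inequality, $\|r_T\|\le1/d$ has probability $O(d^{-2})$. The average success probability conditioned on $\mathcal G$ is therefore $O(d^{-2})$, which is below $1/2$ for large $K$. ∎

## References

[1] L. Zheng and C. W. Tan, "Cognitive radio network duality and algorithms for utility maximization," *IEEE J. Sel. Areas Commun.*, vol. 31, no. 3, 2013.

[2] G. J. Foschini and Z. Miljanic, "A simple distributed autonomous power control algorithm and its convergence," *IEEE Trans. Veh. Technol.*, vol. 42, no. 4, 1993.

[3] J. Huang, R. A. Berry, and M. L. Honig, "Distributed interference compensation for wireless networks," *IEEE J. Sel. Areas Commun.*, vol. 24, no. 5, 2006.

[4] P. Hande, S. Rangan, M. Chiang, and X. Wu, "Distributed uplink power control for optimal SIR assignment in cellular data networks," *IEEE/ACM Trans. Netw.*, vol. 16, no. 6, 2008.

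[5] H. Kuroda and R. L. G. Cavalcante, "Sum-rate maximization via convex optimization using subgradient projections onto nonlinear spectral radius constraint sets," arXiv:2602.21592, 2026.

[6] M. B. Cohen, A. Mądry, D. Tsipras, and A. Vladu, "Matrix scaling and balancing via box constrained Newton's method and interior point methods," *Proc. IEEE FOCS*, 2017.

[7] Z. Allen-Zhu, Y. Li, R. Oliveira, and A. Wigderson, "Much faster algorithms for matrix scaling," *Proc. IEEE FOCS*, 2017.

[8] A. Ahmadinejad, A. Jambulapati, A. Saberi, and A. Sidford, "Perron–Frobenius theory in nearly linear time: Positive eigenvectors, M-matrices, graph kernels, and other applications," *Proc. ACM-SIAM SODA*, 2019.

[9] A. Jambulapati, K. Shiragur, and A. Sidford, "Efficient structured matrix recovery and nearly-linear time algorithms for solving inverse symmetric M-matrices," arXiv:1812.06295, 2018.

[10] A. Ahmadinejad, J. Peebles, E. Pyne, A. Sidford, and S. Vadhan, "Singular value approximation and sparsifying random walks on directed graphs," arXiv:2301.13541, 2023.

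[11] M. Braverman, E. Hazan, M. Simchowitz, and B. Woodworth, "The gradient complexity of linear regression," *Proc. COLT*, 2020.

[12] M. Dereziński, E. N. Epperly, and R. A. Meyer, "The matrix-vector complexity of $Ax=b$," arXiv:2602.04842, 2026.

[13] S. Friedland and S. Karlin, "Some inequalities for the spectral radius of non-negative matrices and applications," *Duke Math. J.*, vol. 42, no. 3, 1975.

[14] M. D. Donsker and S. R. S. Varadhan, "On a variational formula for the principal eigenvalue for operators with maximum principle," *Proc. Nat. Acad. Sci. USA*, vol. 72, no. 3, 1975.

[15] R. Peng and D. A. Spielman, "An efficient parallel solver for SDD linear systems," *Proc. ACM STOC*, 2014.

[16] S. Arora, E. Hazan, and S. Kale, "The multiplicative weights update method: A meta-algorithm and applications," *Theory of Computing*, vol. 8, 2012.

[17] B. Grünbaum, "Partitions of mass-distributions and of convex bodies by hyperplanes," *Pacific J. Math.*, vol. 10, no. 4, 1960.

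[18] A. Edelman, "Eigenvalues and condition numbers of random matrices," *SIAM J. Matrix Anal. Appl.*, vol. 9, no. 4, 1988.
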